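# THE MEMORY OF A MERGED ATTENTION SCORE UNDER CONCENTRATED QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A merged entry of the key-value (KV) cache must reproduce two functions of the query: the log-sum-exp score of its cluster and the attention-weighted value. Two-atom surrogate distributions do so exactly for a pair of aligned keys. In this paper we ask how much memory any correction needs for a general cluster. The keys lie in a ball of radius $\sigma$ in $\mathbb R^d$, and the query follows a known distribution that is a 1-Lipschitz image of a standard Gaussian. We show that, in the worst case over clusters and such distributions, root-mean-square score error $\varepsilon\sigma$ costs $d\,\sigma^{\Theta(1/\varepsilon^2)}$ bits. This holds when $\varepsilon$ is below an absolute constant, $\sigma\ge\varepsilon^{-3}$ and $d\ge\sigma^2$. The lower bound applies to every correction, including learned ones. The upper bound is attained by a signed sum of surrogates, whose statistics do not depend on merge order and which has a closed form for Gaussian queries. By contrast, for standard Gaussian queries, large $\sigma$ and $d\ge\sigma^2$, the cost is exponential in $\sigma^2$ if we require a single surrogate with atoms of norm $O(\sigma)$, score error 1, or error $1/2$ for unit-norm values.

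## 1 INTRODUCTION

The KV cache of a language model grows with every token, and merging controls this growth by letting one slot stand for a cluster of tokens. Anonymous (2027) observe that the exact score of such a slot is the cumulant generating function (CGF) of the cluster's keys, up to a constant. They obtain closed-form corrections by replacing the keys with a simple surrogate distribution. Their error bounds assume aligned keys. Their best variant in experiments drops this assumption and averages isotropically over query directions. It repairs much of the score, but its value correction is too large to store.

This paper determines how far averaging over queries can go. For a cluster of radius $\sigma$, a constant predicts the score with error at most $\sigma$. Suppose we want a fixed fraction of that error. Adding atoms to the surrogate works, but atoms of comparable norm may have to number $e^{\Omega(\sigma^2)}$. We show that polynomially many keys suffice if we leave the family of single surrogates. We fit small surrogates to many narrow query distributions, on which attention is soft, and extrapolate from them to the true distribution. We then show that the degree of the polynomial is optimal up to a constant factor.

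Our contributions are as follows. The query distribution is known and is a 1-Lipschitz image of a standard Gaussian. Errors are root-mean-square, and $\varepsilon\sigma\ge1$.

- **An extrapolated score correction.** Error $\varepsilon\sigma$ is attained with $(2+\varepsilon\sigma)^{O(1/\varepsilon^2)}$ stored keys, for any dimension and cluster size (Prop. 3.4). Slots that share a reference key and a random seed can be merged in any order (Prop. 3.7).
- **A matching lower bound.** For small $\varepsilon$, $\sigma\ge\varepsilon^{-3}$ and $d\ge\sigma^2$, some such query distribution forces every slot to use $d\,\sigma^{\Omega(1/\varepsilon^2)}$ bits (Thm. 3.2).
- **Exponential separations.** For standard Gaussian queries, large $\sigma$ and $d\ge\sigma^2$, neither the value nor a single surrogate with atoms of norm $O(\sigma)$ admits a polynomial bound (Props. 4.4 and 4.5).

The main body gives the constructions and statements. Proofs are in the appendix.

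## 2 RELATED WORK

**Correcting merged slots.** KeepKV (Tian et al., 2026) corrects the score by a count, and Anonymous (2027) place it in their family of surrogates. They also propose rescaling a surrogate and centering it at a predicted query, and our construction uses both ideas. MoMA (2026) expands a merged group around an anchor query. Ji et al. (2027) learn a score residual from a short code of the keys and leave better score approximation open. Our lower bound covers all such methods at finite precision.

**Limits of cache compression.** Attention coresets and streaming sketches give guarantees for worst-case bounded queries. In high dimension their size is exponential in the product of the key and query radii (Liberty et al., 2026; Cohen, 2026; Chen et al., 2026). Closest to our setting, Haverbeck et al. (2026) determine the minimax output error of atomic summaries under a query distribution. Their lower bounds, like those of Haris & Onak (2025), rest on retrieving individual values. Our Prop. 4.4 is of this familiar kind and is included for contrast. Our main theorem concerns the score and allows summaries that are not atomic.

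**Approximation in Gaussian space.** De et al. (2024a) approximate a Gaussian supremum by a maximum of few affine functions, and Nadimpalli (2026) obtains the optimal size. Their error is relative to the expected supremum, which can exceed the radius by a factor of order $\sqrt{\log m}$ for $m$ keys. At our finer scale, describing an arbitrary Lipschitz function of a standard Gaussian takes $d^{\Theta(1/\varepsilon^2)}$ bits for large $d$ (Bizeul & Klartag, 2025). Sampling keys gives the alternative bound $d\,e^{O(\sigma^2)}$. Our bound is both linear in $d$ and polynomial in $\sigma$.

**Borrowed techniques.** Controlling a function through a heavily smoothed copy underlies Friedgut's junta theorem (1998) and superconcentration (Chatterjee, 2014). We combine this principle with importance sampling and Richardson extrapolation. The hard cluster draws on the address functions of Boolean analysis (O'Donnell, 2014) and on the spherical $p$-spin model in a field (Crisanti & Sommers, 1992). Prop. 4.5 adapts the convex influence argument of De et al. (2024b).

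## 3 KV MERGING WITH EXTRAPOLATED SURROGATES

We absorb the factor $1/\sqrt d$ into the keys. A cluster $\{(k_i,v_i)\}_{i=1}^m$ has logits $\ell_i=q^Tk_i$ and contributes to attention through

$$s^\star(q)=\log\sum_i e^{\ell_i},\qquad v^\star(q)=\sum_i w_iv_i,\qquad w_i=e^{\ell_i-s^\star(q)}.$$

The cluster has *radius* $\sigma$ if its keys lie within distance $\sigma$ of a reference key, which is stored separately. Subtracting this key changes $s^\star$ by a known linear function and does not change $v^\star$. We therefore assume $\|k_i\|\le\sigma$.

**Assumption 3.1 (Concentrated Queries):** The query is $q=T(g)$, where $g$ is a standard Gaussian vector of any dimension and $T$ is a known 1-Lipschitz map into $\mathbb R^d$.

This covers Gaussians with any mean and covariance at most $I$, all 1-strongly log-concave distributions (Caffarelli, 2000), and the outputs of 1-Lipschitz networks on Gaussian noise. Other Lipschitz constants can be absorbed into $\sigma$.

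A *$B$-bit slot* encodes a cluster as $B$ bits and one real offset, which plays the role of $\log m$. Its score $s(q)$ is the offset plus an arbitrary function of the bits and $q$. The encoder and decoder may depend on $T$ and may share a random seed. The slot has *error* $\eta$ if $\mathbf E|s(q)-s^\star(q)|^2\le\eta^2$ for every cluster of radius $\sigma$, where the expectation is over the query and the seed.

Let $B(\sigma,\eta,d)$ be the least $B$ that allows error $\eta$ under each distribution in Assumption 3.1. The offset alone achieves error $\sigma$, so we write $\varepsilon=\eta/\sigma$.

**Theorem 3.2 (Memory of a Merged Score):** There are absolute constants $c,C,\varepsilon_0>0$ such that, for $1\le\eta\le\varepsilon_0\sigma$ and $d\ge\sigma^2$,

$$d\,(2+\varepsilon^2\sigma)^{c/\varepsilon^2}\;\le\;B(\sigma,\eta,d)\;\le\;d\,(2+\varepsilon\sigma)^{C/\varepsilon^2}. \tag{1}$$

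Within this range, $B=d\,\sigma^{\Theta(1/\varepsilon^2)}$ when $\sigma\ge\varepsilon^{-3}$, and $B=d\,e^{\Theta(\sigma^2)}$ when $\eta=1$. The upper bound holds for all $d$ and all $1\le\eta\le\sigma$.

Table 1: Cost of a merged slot for small fixed $\varepsilon$, large $\sigma$ and $d\ge\sigma^2$.

| Target | Error | Correction | Cost | Queries in the lower bound |
|---|---|---|---|---|
| score | $\varepsilon\sigma$ | any | $d\,\sigma^{\Theta(1/\varepsilon^2)}$ bits | constructed in Sec. 4.1 |
| score | $\varepsilon\sigma$ | one surrogate, atoms of norm $O(\sigma)$ | $e^{\Omega(\sigma^2)}$ atoms | standard Gaussian |
| score | $1$ | any | $d\,e^{\Theta(\sigma^2)}$ bits | standard Gaussian |
| value (unit norm) | $1/2$ | any | $d\,e^{\Omega(\sigma^2)}$ bits | standard Gaussian |

### 3.1 Score Correction

**Local surrogates.** For a random query $Q$, put $M(k)=\mathbf E[e^{Q^Tk}]$ and $S=\sum_iM(k_i)$. Draw $n$ keys $\tilde k_1,\dots,\tilde k_n$ independently from the cluster, choosing $k_i$ with probability $M(k_i)/S$. They define an $n$-atom surrogate with score

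$$\tilde s(q)=\log S+\log\frac1n\sum_{t=1}^n\frac{e^{q^T\tilde k_t}}{M(\tilde k_t)}. \tag{2}$$

**Proposition 3.3 (Local Error):** Let $Q$ be a $\rho$-Lipschitz image of a standard Gaussian, with $\rho\sigma\le\tau$. Then

$$\big(\mathbf E|\tilde s(Q)-s^\star(Q)|^2\big)^{1/2}\le 4e^{5\tau^2}/\sqrt n.$$

The same bound holds if each sampled key in Eqn. 2 is rounded to a fixed $(\sigma/n)$-net of the ball of radius $\sigma$.

Applied directly to $q$, this needs $e^{O(\sigma^2)}$ atoms. We apply it to narrower queries, for which $\tau=1/\varepsilon$. High accuracy is then cheap, and we spend that accuracy on extrapolation.

**Extrapolation.** Let $J=\lceil4/\varepsilon^2\rceil$. For $0\le j\le J$ define widths and weights

$$\rho_j=\frac{j}{J\eta},\qquad \omega_j=\prod_{i\ne j}\frac{1-\rho_i}{\rho_j-\rho_i}.$$

These weights recover the value at 1 of any polynomial of degree at most $J$ from its values at the $\rho_j$. Draw independent standard Gaussian *anchors* $z_1,\dots,z_n$ from the shared seed and set

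$$T_{jl}(g)=T\Big(\rho_jg+\sqrt{1-\rho_j^2}\,z_l\Big).$$

With the anchors fixed, let $\tilde s_{jl}$ be the local surrogate for $Q=T_{jl}(g)$, and denote its ingredients by $M_{jl}$, $S_{jl}$ and $\tilde k_{jlt}$. The corrected score is

$$s(q)=\mathbf E_g\Big[\sum_{j=0}^J\frac{\omega_j}{n}\sum_{l=1}^n\tilde s_{jl}\big(T_{jl}(g)\big)\;\Big|\;T(g)=q\Big]. \tag{3}$$

**Proposition 3.4 (Extrapolated Score):** Let $1\le\eta\le\sigma$ and $n=\lceil100\,e^{10/\varepsilon^2}(2e\eta)^{2J}\rceil$. Under Assumption 3.1, Eqn. 3 has error at most $\eta$ and stores $(J+1)n^2$ keys. With rounded keys it has the same error bound and uses at most $d(2+\eta)^{C/\varepsilon^2}$ bits.

For Gaussian queries $q=\mu+\Sigma^{1/2}g$, the expression inside Eqn. 3 is already a function of $q$. With $b$ denoting the offset,

$$s(q)=b+\sum_{j,l}\frac{\omega_j}{n}\log\sum_{t=1}^n\exp\Big(\rho_j(q-\mu)^T\tilde k_{jlt}-\tfrac12\rho_j^2\,\tilde k_{jlt}^T\Sigma\,\tilde k_{jlt}\Big). \tag{4}$$

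Up to a constant, each term is a multiple of a CGF at a rescaled argument. It thus has the same shape as the scaled two-atom correction of Anonymous (2027). Here there are many such terms, with alternating signs.

### 3.2 Extensions

**Sharp attention.** The cost is also polylogarithmic in the cluster size, however large $\sigma$ is.

**Corollary 3.5 (Dependence on Cluster Size):** Let $m\ge3$ and $1\le\eta\le\sigma$. Under Assumption 3.1, $d(2+\log m)^{O(1/\varepsilon^2)}$ bits give error $\eta$ on all clusters of radius $\sigma$ with at most $m$ tokens.

**Attention mass.** A score error of $\varepsilon\sigma$ may be large in absolute terms. It can still determine the cluster's share of attention, because the competing scores also fluctuate. Let $\Delta$ and $\tilde\Delta$ be this share before and after merging, with the rest of the cache kept exact.

**Proposition 3.6 (Mass Error):** Let $q$ be standard Gaussian. Suppose a unit vector $u$ satisfies $u^T(k_i-k_j)\ge\Gamma>0$ for every $i$ inside the cluster and $j$ outside it. A slot with error $\eta$ has $\mathbf E|\tilde\Delta-\Delta|\le2(\eta/\Gamma)^{2/3}$.

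If the margin $\Gamma$ is a fixed fraction of $\sigma$, any fixed accuracy in the attention mass therefore costs polynomially many keys.

### 3.3 Order-Invariant Online Merging

We draw the keys by exponential races (Efraimidis & Spirakis, 2006). The seed gives token $i$ independent standard exponential marks $E_{ijlt}$. For each $(j,l,t)$ the slot keeps the minimum of $E_{ijlt}/M_{jl}(k_i)$ over its tokens, together with the key attaining it. Two slots merge by adding their sums $S_{jl}$ and keeping the smaller entry in each race.

**Proposition 3.7 (Order Invariance):** For a common seed and reference key, the resulting slot almost surely depends only on its set of tokens. Its keys have the distribution required in Sec. 3.1.

The slot holds at most two scalars per stored key while merging. Once merging is finished, only the keys and the offset are needed.

## 4 LOWER BOUNDS

### 4.1 Addresses and Payloads

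Put $d'=\lfloor d/2\rfloor$ and split keys and queries into two halves,

$$k_i=(a_i,\ \gamma u_i),\qquad q=(A(y),\ G). \tag{5}$$

Here $y$ and $G$ are independent standard Gaussians and $A$ is 1-Lipschitz, so Assumption 3.1 holds. If $d$ is odd, keys get a final zero coordinate and queries get an independent standard normal one, which is averaged out with $G$.

The *address* $a_i$ decides which keys a query attends to. The *payload* $u_i$ then appears as the slope of the score in $G$. We want many nearly independent payloads that are large enough to be read through error $\eta$, yet too small to disturb the addressing.

Fix $\gamma=50\eta$. An *address system* consists of a map $A$, vectors $a_1,\dots,a_m\in\mathbb R^{d'}$ of norm at most $\sigma/2$, and unit vectors $\phi_1,\dots,\phi_m$ and $\phi(y)$ in some Euclidean space. We require that, for all payloads with $\|u_i\|\le2$,

$$\mathbf E\sum_iw_i\,\|\phi_i-\phi(y)\|^2\le50^{-2}. \tag{6}$$

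Its *capacity* is $1/\lambda$, where $\lambda=\|\mathbf E[\phi(y)\phi(y)^T]\|_{\rm op}$.

**Proposition 4.1 (Capacity Forces Memory):** There is an absolute constant $C_0$ with the following property. Let $\varepsilon\le1/200$, and take an address system with $d'\ge C_0\log(2m)$. Under the queries of Eqn. 5, every slot with error $\eta$ has at least $d/(24\lambda)$ bits.

The next two propositions assume $1\le\eta\le\varepsilon_0\sigma$ and $d\ge\sigma^2$. Both systems satisfy $d'\ge C_0\log(2m)$.

**Proposition 4.2 (Tensor Addresses):** If $\varepsilon^2\sigma$ exceeds an absolute constant $C_1$, there is an address system of capacity at least $(2+\varepsilon^2\sigma)^{c/\varepsilon^2}$.

The keys are indexed by a net of the unit sphere in $\mathbb R^N$, and the features are tensor powers of order $p\asymp\varepsilon^{-2}$. Attention must then stay within distance about $p^{-1/2}$ of the intended point. At $r$ times that distance there are about $r^N$ times as many competitors. We design $A$ so that their logits carry a penalty proportional to $\log r$, which is enough to offset their number.

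**Proposition 4.3 (Code Addresses):** There is an address system with $A(y)=y$ and capacity at least $2^{c/\varepsilon^2}$.

These give the lower bound in Thm. 3.2. Adding a long common vector to the keys makes the hard clusters pass any cosine threshold below 1, without changing the memory they need.

### 4.2 Values and Single Surrogates

Both results below assume standard Gaussian queries, $d\ge\sigma^2$, and $\sigma$ above an absolute constant.

**Proposition 4.4 (Value Memory):** Suppose $B$ bits and a shared seed give an estimate with $\mathbf E\|v(q)-v^\star(q)\|^2\le1/4$ for every cluster of radius $\sigma$ with unit values in $\mathbb R^d$. Then $B\ge d\,e^{c\sigma^2}$.

**Proposition 4.5 (Single Surrogates):** There is a cluster of radius $\sigma$ on which every score $s(q)=\log\sum_{t=1}^ne^{q^T\tilde k_t+b_t}$ with $\|\tilde k_t\|\le R\sigma$ and error at most $\sigma/8$ has $\log n\ge\sigma^2/(100R^2)$.

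The case $R=1$ includes all reweighted subsets of the keys and all atoms formed by averaging keys.

## 5 DISCUSSION AND CONCLUSION

We have determined the worst-case memory of a merged score under concentrated queries, up to a constant factor in the exponent, for small $\varepsilon$, $\sigma\ge\varepsilon^{-3}$ and $d\ge\sigma^2$. Reducing the trivial score error by any fixed factor costs polynomially many keys, while halving the trivial value error costs exponentially many. The asymmetry between score and value reported by Anonymous (2027) thus persists for the best possible corrections. Their family of corrections can nevertheless be improved exponentially by combining surrogates.

### 5.1 Limitations

**Remaining gaps.** For $\sigma<\varepsilon^{-3}$, the two bounds on $\log(B/d)$ in Eqn. 1 can differ by a factor $O(\log(1/\varepsilon))$. The matching lower bound uses a constructed query distribution. We do not determine the optimal exponent for exactly Gaussian queries.

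**Practical cost.** The constants are far too large for current models, and we report no experiments. The query distribution must be known, and the conditional expectation in Eqn. 3 may be expensive when $T$ is not affine.

## A DERIVATIONS AND PROOFS

### A.1 Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbf E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between statements.

**(F1)** Let $f$ be an $L$-Lipschitz function of a standard Gaussian, with Hermite components $f_r$. Then $\mathbf Ee^{t(f-\mathbf Ef)}\le e^{t^2L^2/2}$ and $\operatorname{Var}f\le\sum_rr\|f_r\|_2^2\le L^2$. The operator $P_\rho f(g)=\mathbf E_zf(\rho g+\sqrt{1-\rho^2}z)$ multiplies $f_r$ by $\rho^r$ (Boucheron et al., 2013; O'Donnell, 2014).

**(F2)** Let $U$ have $d'$ rows and independent uniform entries $\pm1/\sqrt{d'}$. For a unit vector $x$, we have $\mathbf E\|Ux\|^2=1$ and $\mathbf E\|Ux\|^4\le3$. For $0<t<1$, $\Pr(|\|Ux\|^2-1|>t)\le2e^{-ct^2d'}$ (Achlioptas, 2003).

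**(F3)** A 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space (Kirszbraun, 1934).

**(F4)** By comparing volumes, a $\delta$-separated subset of a ball of radius $r$ in $\mathbb R^N$ has at most $(1+2r/\delta)^N$ points.

### A.2 The Upper Bound

*Proof of Prop. 3.3.* Put $\xi_k=k^T(Q-\mathbf EQ)$ and $\psi(k)=\log\mathbf Ee^{\xi_k}$, and let $f_k=e^{Q^Tk}/M(k)=e^{\xi_k-\psi(k)}$. Jensen's inequality and (F1) give $0\le\psi(k)\le\rho^2\|k\|^2/2$. For $\|k\|\le\sigma$ it follows that

$$\mathbf Ef_k^4\le e^{8\tau^2},\qquad \mathbf Ef_k^{-4}\le e^{10\tau^2}.$$

Let $Z=\sum_i(M(k_i)/S)f_{k_i}$ and $\tilde Z=n^{-1}\sum_tf_{\tilde k_t}$, so that $\tilde s-s^\star=\log\tilde Z-\log Z$. By convexity, $Z$ and $\tilde Z$ satisfy the same two moment bounds. Given $Q$, the variable $\tilde Z$ is an average of $n$ independent terms with mean $Z$. Hence

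$$\mathbf E(\tilde Z-Z)^4\le3n^{-2}\,\mathbf E(f_{\tilde k_1}-Z)^4\le48n^{-2}e^{8\tau^2}.$$

Using $|\log a-\log b|\le|a-b|/\sqrt{ab}$ and Hölder's inequality,

$$\mathbf E|\tilde s-s^\star|^2\le\big(\mathbf E(\tilde Z-Z)^4\big)^{1/2}\big(\mathbf EZ^{-4}\,\mathbf E\tilde Z^{-4}\big)^{1/4}\le7e^{9\tau^2}/n.$$

The error before rounding is therefore at most $3e^{5\tau^2}/\sqrt n$.

The convex function $\psi$ takes values in $[0,2\tau^2]$ on the ball of radius $2\sigma$, so it is $(2\tau^2/\sigma)$-Lipschitz on the ball of radius $\sigma$. Moving $k$ by at most $\sigma/n$ within this ball thus changes $\log f_k$ by at most $(\tau+2\tau^2)/n$ in $L^2$. Log-sum-exp is 1-Lipschitz in the Euclidean norm of its $n$ arguments. Rounding therefore adds at most $(\tau+2\tau^2)/\sqrt n\le e^{5\tau^2}/\sqrt n$. □

*Proof of Prop. 3.4.* The gradient of $s^\star$ is a convex combination of keys, so $F=s^\star\circ T$ is $\sigma$-Lipschitz.

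The operator $\sum_j\omega_jP_{\rho_j}$ multiplies $F_r$ by $\beta_r=\sum_j\omega_j\rho_j^r$. This is the value at 1 of the polynomial interpolating $t^r$ at $\rho_0,\dots,\rho_J$. Thus $\beta_r=1$ for $r\le J$. All nodes lie in $[0,1]$, where every derivative of $t^r$ is nonnegative. Newton's form of the interpolant then gives $\beta_r\ge0$, and the interpolation remainder formula gives $\beta_r\le1$. By (F1),

$$\Big\|F-\sum_j\omega_jP_{\rho_j}F\Big\|_2^2\le\sum_{r>J}\|F_r\|_2^2\le\frac{\sigma^2}{J+1}\le\frac{\eta^2}4. \tag{7}$$

The weights satisfy

$$\sum_j|\omega_j|\le\sum_j\frac{(J\eta)^J}{j!\,(J-j)!}=\frac{(2J\eta)^J}{J!}\le(2e\eta)^J. \tag{8}$$

Fix $j$ and $g$. As functions of the anchors, the variables $s^\star(T_{jl}(g))$ are independent, with mean $P_{\rho_j}F(g)$ and variance at most $\sigma^2$. For fixed anchors, $T_{jl}$ is $\rho_j$-Lipschitz and $\rho_j\sigma\le1/\varepsilon$. Prop. 3.3 and the triangle inequality give

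$$\Big\|\frac1n\sum_l\tilde s_{jl}\circ T_{jl}-P_{\rho_j}F\Big\|_2\le\frac{\sigma+4e^{5/\varepsilon^2}}{\sqrt n}\le\frac{5\eta\,e^{5/\varepsilon^2}}{\sqrt n}\le\frac{\eta}{2(2e\eta)^J}. \tag{9}$$

By Eqns. 7–9, the expression inside Eqn. 3 is within $\eta$ of $F$ in $L^2$. Since $F$ is a function of $q$, conditioning on $q$ and the seed cannot increase this error.

The sums $S_{jl}$ enter the score only through the offset $\sum_{j,l}(\omega_j/n)\log S_{jl}$. By (F4), a rounded key takes $\lceil d\log_2(3n)\rceil$ bits. The total is $(J+1)n^2\lceil d\log_2(3n)\rceil\le d(2+\eta)^{C/\varepsilon^2}$. □

### A.3 Extensions and Order Invariance

*Proof of Cor. 3.5.* If $\eta\le2\log m$, apply Prop. 3.4. Otherwise put $\beta=2\log m/\eta<1$. Both $s^\star$ and $\beta^{-1}\log\sum_ie^{\beta\ell_i}$ lie between $\max_i\ell_i$ and $\max_i\ell_i+\eta/2$. Apply Prop. 3.4 to the keys $\beta k_i$ with error $\log m$, which is a fraction $\varepsilon/2$ of their radius. Dividing the resulting score by $\beta$ gives total error at most $\eta$. □

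*Proof of Prop. 3.6.* Let $\chi(q)$ be $s^\star(q)$ minus the score of the rest of the cache. Then $\Delta=\operatorname{sig}(\chi)$, where $\operatorname{sig}$ is the logistic function. The derivative of $\chi$ along $u$ is at least $\Gamma$. Conditioning on the component of $q$ orthogonal to $u$ shows that $\chi$ has density at most $1/(\Gamma\sqrt{2\pi})$.

When $|s-s^\star|\le t$, we have $|\tilde\Delta-\Delta|\le\operatorname{sig}(\chi+t)-\operatorname{sig}(\chi-t)$. The right side has integral $2t$ over $\chi\in\mathbb R$. Chebyshev's inequality now gives $\mathbf E|\tilde\Delta-\Delta|\le\eta^2/t^2+t/\Gamma$. Take $t=(\eta^2\Gamma)^{1/3}$. □

*Proof of Prop. 3.7.* Sums and minima are associative and commutative, and ties have probability zero. Given the anchors, $E_{ijlt}/M_{jl}(k_i)$ is exponential with rate $M_{jl}(k_i)$. Token $i$ therefore wins with probability $M_{jl}(k_i)/S_{jl}$, independently across races. □

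### A.4 Reading the Payload

**Lemma A.1 (Random Payloads):** Let $\phi(y)$ be a random unit vector with $\|\mathbf E[\phi\phi^T]\|_{\rm op}=\lambda$, and let $U$ be an independent matrix as in (F2). For every fixed finite family $\mathcal H$ of square-integrable $\mathbb R^{d'}$-valued functions of $y$,

$$\mathbf E_U\min_{h\in\mathcal H}\mathbf E_y\|U\phi-h\|^2\ge1-\frac{2\lambda}{d'}\log|\mathcal H|.$$

*Proof.* Write $\mathbf E_y\|U\phi-h\|^2=\mathbf E_y\|U\phi\|^2-Y_h$, where $Y_h=2\langle U,\mathbf E[h\phi^T]\rangle-\|h\|_2^2$. Cauchy–Schwarz, applied to each row, gives $\|\mathbf E[h\phi^T]\|_F^2\le\lambda\|h\|_2^2$. For $t=d'/(2\lambda)$, the bound $\cosh x\le e^{x^2/2}$ yields

$$\mathbf E_Ue^{tY_h}\le\exp\big((2t^2\lambda/d'-t)\|h\|_2^2\big)=1.$$

Hence $\mathbf E\max_hY_h\le t^{-1}\log|\mathcal H|$. Finally, $\mathbf E\|U\phi\|^2=1$. □

*Proof of Prop. 4.1.* Let $\delta=1/50$. Draw $U$ as in (F2), independently of the seed, and set $u_i=U\phi_i$. Call $U$ *good* if it stretches every $\phi_i$ and every $\phi_i-\phi_j$ by a factor of at most 2. For large $C_0$ this has probability at least $0.99$. If $U$ is good, then $\|k_i\|^2\le\sigma^2/4+4\gamma^2\le\sigma^2$, so the slot has error at most $\eta$ on this cluster.

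For good $U$ define $h(y)=\gamma^{-1}\mathbf E_G[s(q)G]$, which does not depend on the offset. Otherwise set $h=0$. For each seed, $h$ belongs to a fixed family of at most $2^B+1$ functions.

Gaussian integration by parts gives

$$\gamma^{-1}\mathbf E_G[s^\star(q)G]=U\bar\phi(y),\qquad \bar\phi(y)=\mathbf E_G\sum_iw_i\phi_i.$$

Let $\phi'(y)$ be the vector $\phi_i$ nearest to $\phi(y)$. It does not depend on $U$. We bound three distances in $L^2$, each restricted to the event that $U$ is good.

1. The coordinates of $G$ are orthonormal, so Bessel's inequality puts $h$ within $\eta/\gamma=\delta$ of $U\bar\phi$.
2. We have $\|U(\phi_i-\phi')\|\le2\|\phi_i-\phi'\|\le4\|\phi_i-\phi\|$. Jensen's inequality and Eqn. 6 put $U\bar\phi$ within $4\delta$ of $U\phi'$.
3. Eqn. 6 gives $\|\phi'-\phi\|_2\le\delta$. By (F2), $U\phi'$ is within $\delta$ of $U\phi$.

On the remaining event we use Cauchy–Schwarz and $\mathbf E\|U\phi\|^4\le3$. Altogether,

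$$\mathbf E\|U\phi-h\|^2\le(6\delta)^2+\sqrt{0.03}<\tfrac12.$$

Applying Lemma A.1 for each seed gives $B+1\ge\log(2^B+1)\ge d'/(4\lambda)$. For large $C_0$ we have $d'\ge8$. Since $\lambda\le1$, it follows that $B\ge d'/(8\lambda)\ge d/(24\lambda)$. □

### A.5 Tensor Addresses

*Proof of Prop. 4.2.* We choose absolute constants in this order: $\zeta\in(0,1)$ small, $K\ge1$ large, and $c_1,c_2$ small. Let $p$ be the largest even integer not exceeding $c_1\varepsilon^{-2}$, and let $N=\lfloor c_2\sigma^2/p\rfloor$. Then $N/p\ge c_2c_1^{-2}(\varepsilon^2\sigma)^2-1$. For small $\varepsilon_0$ and large $C_1$, therefore,

$$p\ge\max\{2,\ c_1\varepsilon^{-2}/2\},\qquad N/p\ge\max\{\zeta^{-2},\ 2+\varepsilon^2\sigma\}. \tag{10}$$

**The penalty.** For unit vectors $x,x'\in\mathbb R^N$ with inner product $u$, define

$$D(x,x')=\sum_{j=1}^p\frac{1-u^j}{j}.$$

We claim that

$$1-u^p\le D\le\tfrac p2\|x-x'\|^2,\qquad e^D\ge\tfrac p4\|x-x'\|^2. \tag{11}$$

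The upper bound follows from $1-u^j\le j(1-u)$. The case $u=1$ is trivial. For $0\le u<1$, each summand is at least $(1-u^p)/p$. Also $\sum_{j\le p}u^j/j\le-\log(1-u)$, so $D\ge\log(p(1-u))$. For $u<0$, the first summand exceeds $1\ge1-u^p$. Also the alternating sum $\sum_{j\le p}u^j/j$ is nonpositive, so $D\ge\log p$. This proves Eqn. 11.

Let $x_1,\dots,x_m$ be a maximal $(\zeta/\sqrt p)$-separated subset of the unit sphere, and write $D_{io}=D(x_i,x_o)$. By (F4), $m\le(3\sqrt p/\zeta)^N$.

Fix $o$. Assign each $x_i$ to the least $r\ge0$ with $\|x_i-x_o\|\le2^{r+1}/\sqrt p$. At most $(5\cdot2^r/\zeta)^N$ points are assigned to $r$. Each has $e^{D_{io}}\ge4^{r-1}$, by Eqn. 11 if $r\ge1$ and by $D\ge0$ if $r=0$. Hence

$$\sum_ie^{-ND_{io}}\le(20/\zeta)^N\sum_{r\ge0}2^{-rN}\le(40/\zeta)^N. \tag{12}$$

**Realizing the penalty.** Put $\alpha_j=1/(2\sqrt{pj})$, so that $\sum_{j\le p}\alpha_j\le1$. For unit $x$ define

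$$\Psi(x)=\bigoplus_{j=1}^p\sqrt{\alpha_j}\,x^{\otimes j},\qquad \Theta(x)=\bigoplus_{j=1}^p\sqrt{\alpha_j/j}\;x^{\otimes j}.$$

Then $\|\Psi\|\le1$ and $\|\Theta\|^2\le3/(2\sqrt p)$. The inequality $1-u^j\le j(1-u)$ shows that $\Theta$ is 1-Lipschitz on the sphere. With $H=\sum_{j\le p}1/j$,

$$\Psi(x)^T\Theta(x')=\frac{H-D(x,x')}{2\sqrt p}.$$

We now reduce the dimension. Apply (F2) with $t=\zeta p^{-1/4}/2$ to the vectors $\Psi(x_i)$, the differences $\Theta(x_i)-\Theta(x_o)$, and the sums and differences of the unit vectors along $\Psi(x_i)$ and $\Theta(x_o)$. A union bound and polarization give a linear map $\Pi$ into $\mathbb R^{d'}$ with

$$\|\Pi\Psi(x_i)\|\le2,\qquad \|\Pi\Theta(x_i)-\Pi\Theta(x_o)\|\le2\|x_i-x_o\|,$$

$$\big|(\Pi\Psi(x_i))^T\Pi\Theta(x_o)-\Psi(x_i)^T\Theta(x_o)\big|\le\zeta/\sqrt p.$$

This needs $d'\ge C\zeta^{-2}\sqrt p\,N\log(3\sqrt p/\zeta)$. The right side is at most $pN$ times a constant depending only on $\zeta$. Since $pN\le c_2\sigma^2\le c_2d$, the requirement holds for small $c_2$. The condition $d'\ge C_0\log(2m)$ holds for the same reason.

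Set $a_i=\frac\sigma4\Pi\Psi(x_i)$. By (F3) there is a 1-Lipschitz map $A:\mathbb R^N\to\mathbb R^{d'}$ with $A(\sqrt Nx_i)=\frac{\sqrt N}2\Pi\Theta(x_i)$ for all $i$.

Let $x_o$ now be the net point nearest to $\hat y=y/\|y\|$, and put $\Lambda=\frac\sigma{16}\sqrt{N/p}$. We have $(a_i-a_o)^TA(\sqrt Nx_o)\le\Lambda(4\zeta-D_{io})$. Moreover, $\|a_i-a_o\|\le\sigma$ and $\|y-\sqrt Nx_o\|\le|\|y\|-\sqrt N|+\zeta\sqrt{N/p}$. For any payloads of norm at most 2, the logits therefore satisfy

$$\ell_i-\ell_o\le\Lambda\big(b(y)-D_{io}\big)+\gamma X_i, \tag{13}$$

where

$$b(y)=20\zeta+16\sqrt{p/N}\,\big|\|y\|-\sqrt N\big|,\qquad X_i=(u_i-u_o)^TG.$$

Given $y$, each $X_i$ is a centered Gaussian of variance at most 16. Since $\mathbf E|\|y\|-\sqrt N|\le\mathbf E|\|y\|^2-N|/\sqrt N\le\sqrt2$, Eqn. 10 gives $\mathbf Eb(y)\le43\zeta$.

**Stability of the address.** Let $\theta=2KN/\Lambda=32K\sqrt{pN}/\sigma$, which is at most 1 for small $c_2$. Then

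$$w_i\le\min\{1,e^{\ell_i-\ell_o}\}\le e^{\theta(\ell_i-\ell_o)}.$$

Jensen's inequality and Eqn. 13 give

$$KN\sum_iw_iD_{io}\le\log\sum_iw_ie^{KND_{io}}\le2KN\,b(y)+\log\sum_ie^{-KND_{io}+\theta\gamma X_i}.$$

Take expectations, move $\mathbf E_G$ inside the last logarithm, and apply Eqn. 12. Recalling that $\gamma=50\varepsilon\sigma$, we obtain

$$\mathbf E\sum_iw_iD_{io}\le86\zeta+\frac{\log(40/\zeta)}K+\frac{8\theta^2\gamma^2}{KN}\le86\zeta+\frac{\log(40/\zeta)}K+CKc_1. \tag{14}$$

Define $\phi_i=x_i^{\otimes p}$ and $\phi(y)=\hat y^{\otimes p}$. By Eqn. 11, $\|\phi_i-\phi_o\|^2\le2D_{io}$ and $\|\phi_o-\phi(y)\|^2\le\zeta^2$. Thus $\|\phi_i-\phi(y)\|^2\le4D_{io}+2\zeta^2$. Choosing $\zeta$, then $K$, then $c_1$ in Eqn. 14 yields Eqn. 6.

**Capacity.** Let $\hat y'$ be an independent copy of $\hat y$. Bounding the operator norm by the Frobenius norm,

$$\lambda^2\le\mathbf E(\hat y^T\hat y')^{2p}=\frac{1\cdot3\cdots(2p-1)}{N(N+2)\cdots(N+2p-2)}\le(p/N)^p.$$

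By Eqn. 10, $1/\lambda\ge(2+\varepsilon^2\sigma)^{c_1/(4\varepsilon^2)}$. □

### A.6 Code Addresses and the Main Theorem

For $1\le r\le d'/8$ there is a binary linear code of length $d'$ with $m=2^r$ words and minimum distance at least $d'/4$. Indeed, a random linear encoding sends each nonzero message to a word of smaller weight with probability at most $e^{-d'/8}$.

Write the codewords as sign vectors and scale them to norm $\sigma/2$ to obtain $a_1,\dots,a_m$. Then $(a_i-a_j)^Ta_i\ge\sigma^2/8$ for $i\ne j$. Take $A(y)=y$ and let $o=o(y)$ maximize $a_i^Ty$. Sign changes by codewords preserve the law of $y$ and permute the $a_i$ transitively, so $o$ is uniform.

**Lemma A.2 (Attention on the Winner):** Let $\kappa=4\sqrt{2\log m}/\sigma$ and $\kappa<\theta\le1$. For any $\gamma\ge0$ and any payloads of norm at most 2,

$$\mathbf E[1-w_o]\le e^{8\theta^2\gamma^2}\frac{\kappa}{\theta-\kappa}.$$

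*Proof.* Let $V_i=\{y:o(y)=i\}$. For a shift $h\ne0$ and $\beta>1$, a change of measure and Hölder's inequality give

$$\Pr(y+h\in V_i)\le m^{-1+1/\beta}e^{(\beta-1)\|h\|^2/2}.$$

With $\beta=1+\sqrt{2\log m}/\|h\|$, the right side is at most $m^{-1}e^{\|h\|\sqrt{2\log m}}$.

Put $\Gamma_i=(a_o-a_i)^Ty$. If $\Gamma_i<t$, then $y+8ta_i/\sigma^2\in V_i$, and this shift has norm $4t/\sigma$. For $t>0$, the expected number of $i\ne o$ with $\Gamma_i<t$ is therefore at most $e^{\kappa t}-1$. Hence

$$\mathbf E\sum_{i\ne o}e^{-\theta\Gamma_i}\le\int_0^\infty\theta e^{-\theta t}(e^{\kappa t}-1)\,dt=\frac\kappa{\theta-\kappa}.$$

Finally, $w_i\le e^{\theta(\ell_i-\ell_o)}$ gives $\mathbf E_Gw_i\le e^{-\theta\Gamma_i+8\theta^2\gamma^2}$. □

*Proof of Prop. 4.3.* Take $r=\lfloor c_3\varepsilon^{-2}\rfloor$ for a small constant $c_3$. Since $\varepsilon^{-2}\le\sigma^2\le d$, both $r\le d'/8$ and $d'\ge C_0\log(2m)$ hold. Let the $\phi_i$ be the standard basis of $\mathbb R^m$ and let $\phi(y)=\phi_{o(y)}$. Then $\lambda=1/m$, and the left side of Eqn. 6 is $2\mathbf E[1-w_o]$.

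Apply Lemma A.2 with $\theta=1/\gamma\le1$. Since $\kappa\gamma\le200\sqrt{2c_3}$, Eqn. 6 holds for small $c_3$. For small $\varepsilon_0$ the capacity is at least $2^{c_3/(2\varepsilon^2)}$. □

*Proof of Thm. 3.2.* The upper bound is Prop. 3.4. For the lower bound, combine Prop. 4.1 with Prop. 4.2 if $\varepsilon^2\sigma>C_1$, and with Prop. 4.3 otherwise. In the second case the base $2+\varepsilon^2\sigma$ is at most $2+C_1$. Decreasing $c$ and $\varepsilon_0$ absorbs this constant and the factor $1/24$.

If $\sigma\ge\varepsilon^{-3}$, then $\varepsilon^2\sigma\ge\sigma^{1/3}$, which gives the first special case. If $\eta=1$, both bases in Eqn. 1 lie in $[2,3]$ and $\varepsilon^{-2}=\sigma^2$, which gives the second. □

### A.7 Values and Single Surrogates

*Proof of Prop. 4.4.* Use the code of App. A.6 with $r=\lfloor c_4\sigma^2\rfloor$ and $\gamma=0$. Let the values be the columns of a matrix $U$ as in (F2), padded with zeros. They are unit vectors, and $\|v^\star-v_o\|\le2(1-w_o)$. Lemma A.2 with $\theta=1$ gives $\|v^\star-v_o\|_2\le1/4$ for small $c_4$. The estimate is therefore within $3/4$ of $v_o$ in $L^2$.

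Discard the padded coordinates. For each seed, apply Lemma A.1 with the whole query in place of $y$ and with $\phi$ the $o$-th basis vector. This gives $9/16\ge1-2B\log2/(md')$. Thus $B\ge md'/4\ge d\,e^{c\sigma^2}$ for large $\sigma$. □

*Proof of Prop. 4.5.* Let $N=\lfloor\sigma^2\rfloor\ge\sigma^2/2$, and take the keys $\{\pm1\}^N$, padded with zeros. Then $s^\star(q)=\sum_{a\le N}\log(2\cosh q_a)$.

The function $\psi(q)=\sum_{a\le N}(q_a^2-1)/\sqrt{2N}$ has $\|\psi\|_2=1$. For smooth Lipschitz $f$, integration by parts gives

$$\mathbf E[f\psi]=\frac1{\sqrt{2N}}\,\mathbf E\sum_{a\le N}q_a\,\partial_af.$$

Since $\mathbf E[q_1\tanh q_1]=\mathbf E\cosh^{-2}q_1\ge\mathbf Ee^{-q_1^2}=1/\sqrt3$, we get $\mathbf E[s^\star\psi]\ge\sigma/\sqrt{12}$.

The gradient of $s$ is a convex combination of its atoms. The bound on the expected maximum of $n$ Gaussians gives

$$\mathbf E[s\psi]\le\frac{R\sigma\sqrt{2\log n}}{\sqrt{2N}}\le R\sqrt{2\log n}.$$

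By Cauchy–Schwarz, $R\sqrt{2\log n}\ge\sigma(1/\sqrt{12}-1/8)$, which implies the claim. □
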